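# Screening of localized scatterers by multiple scattering: a three-halves law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well multiple scattering can hide a point scatterer from an active array. The scatterers obey the Foldy–Lax equations at one frequency and lie on a cubic grid with $2n+1$ points per side. When the array encloses the grid, the exciting field at the darkest scatterer of the worst configuration, under the best illumination, is $\exp(-\frac{4\sqrt\pi}{3}n^{3/2}+O(n))$ times the signal on the array. The leading term is independent of the wavelength, and it is attained by scatterers that neither absorb nor amplify. With the same normalization, the best Lipschitz constant of the nonlinear inverse problem is $\exp(\frac{8\sqrt\pi}{3}n^{3/2}+O(n))$. When the array is remote, both exponents have order $n^{3/2}\log n$, for every aperture. We also construct a wave trapped by lossless scatterers on the infinite grid that decays like $\exp(-\frac{4\sqrt\pi}{3}|x|^{3/2})$. This rate is optimal, and it is faster than any bounded potential allows.

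**AMS classification scheme numbers.** 35B60, 35R30, 78A46

## 1 Introduction

An active array can locate a small scatterer only if some probing wave reaches it. Under single scattering this is automatic. Under multiple scattering, the waves coming from the other scatterers may cancel the incident wave. Chai, Moscoso and Papanicolaou [1, 2] discuss this *screening effect* and call the affected scatterers *dark*. Their non-iterative method recovers the effective sources, which are the reflectivities multiplied by the exciting fields, and it misses a scatterer whose effective source is below the noise. They counter the effect with several illuminations, and with optimal ones taken from the singular vectors of the response matrix.

In this paper we ask how much screening is left when *every* illumination is available. We keep the model of [1], with scatterers on the grid of an image window, and we let the window grow. Attenuation by a band gap or by absorption suggests an answer that is exponential in the width of the window. We show that the exponent grows instead like the power $3/2$ of the width, and for an enclosing array we find its exact leading coefficient. Optimal illumination cannot remove this darkness, and no choice of bounded complex reflectivities can deepen it to leading order.

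Recovery guarantees for Foldy–Lax scatterers, such as [1–4], are designed for scatterers that are few or far apart. Closer to our question is the work on subradiant states [5–7]. Schäfer, Eckert and Wellens [5] optimize the positions of identical scatterers numerically. They find decay rates that are exponentially small in the number of scatterers when the spacing is below half a wavelength, and little suppression for larger spacings. Here the positions are fixed and the reflectivities vary, and we prove bounds in both directions for every spacing.

Screening also turns out to govern the stability of the whole inverse problem. Lipschitz stability with finitely many unknowns goes back to Alessandrini and Vessella [8], and Rondi [9] showed that the constant must grow exponentially. For the Helmholtz equation with a wave speed that is constant on each of $K$ cells, the bounds of [10] on the logarithm of the constant have orders $K^{1/5}$ and $K^{4/7}$. For $K$ point scatterers on a grid we obtain the exact order $K^{1/2}$, together with its coefficient.

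The darkest media come from a trapped wave, which links the question to Landis's problem on decay at infinity. Meshkov [11] proved that $4/3$ is the largest exponent $p$ for which a nonzero solution of a Schrödinger equation with a bounded complex potential can decay like $\exp(-c|x|^p)$. We refer to [12] for a quantitative version and to [13] for an account of recent progress on real potentials. For lossless point scatterers on a cubic grid we show that the largest exponent is $3/2$.

Several of the tools are borrowed. We pass from effective sources to reflectivities as in the second step of [1, 2]. The trapped wave is built from a regularized determinant of the kind used in Floquet theory [14], which we evaluate with Ewald's splitting. For remote arrays we use a Taylor expansion and a dimension count, as Coman and Poletsky [15] do on the exponential curve.

Section 2 sets up the model. In §3 we treat the enclosing array and the trapped wave, and in §4 the remote array. Section 5 gives the conclusions. All proofs are in the appendices.

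## 2 Data model

We take the grid spacing as the unit of length and fix any wavenumber $\kappa>0$. The image window is $W_n=\{-n,\dots,n\}^3$, with $K=(2n+1)^3$ points. Let

$$G(x)=\frac{e^{i\kappa|x|}}{4\pi|x|},\qquad H_{yz}=G(y-z)\ \ (y\ne z),\qquad H_{yy}=0 .$$

For a vector $c$ of sources on the grid we write $F_c(\xi)=\sum_y c_ye^{i\xi\cdot y}$. Dot products, the pairing $\langle\cdot,\cdot\rangle$ and transposes involve no complex conjugation. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm, the $L^2$ norm or the associated operator norm.

We consider two continuous arrays, each with its sensing operator $\mathcal G$ on $\mathbb C^{W_n}$.

- The **enclosing array** fills the shell $A_n=\{n+\frac13<|x|_\infty<n+\frac23\}$, and $\mathcal Gc=\sum_yc_yG(\cdot-y)\in L^2(A_n)$.
- A **remote array** sends plane waves with directions in a fixed nonempty open set $\Gamma\subset S^2$ and records in the opposite directions. Then $\mathcal Gc=F_c(\kappa\,\cdot)\in L^2(\Gamma)$.

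In both cases $\sigma_n=\min_{\|c\|=1}\|\mathcal Gc\|$ is the smallest singular value of $\mathcal G$.

A medium is a vector of reflectivities $\rho\in\mathbb C^{W_n}$. An illumination $f$, square integrable on the array, produces exciting fields $\psi\in\mathbb C^{W_n}$ and data $Pf$ through the Foldy–Lax equations

$$Z\psi=\mathcal G^Tf,\qquad Z=I-H\operatorname{diag}(\rho),\qquad Pf=\mathcal G\operatorname{diag}(\rho)\psi. \tag{1}$$

Fix $B\ge4\pi/\kappa$. We call $\rho$ *admissible* if $\|\rho\|_\infty\le B$ and $Z$ is invertible. A reflectivity is *lossless* if it satisfies the optical theorem,

$$\rho_y=0\qquad\text{or}\qquad \operatorname{Im}(1/\rho_y)=-\kappa/4\pi. \tag{2}$$

Lossless reflectivities have modulus at most $4\pi/\kappa$, and lossless media are admissible (Lemma A.1). We call a scatterer *strong* if $|\rho_y|\ge2\pi/\kappa$.

The *brightness* of a grid point is the largest exciting field that can be produced there, relative to the signals sent and received:

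$$b(y,\rho)=\sup_{f\ne0}\frac{|\psi_y|}{\|f\|+\|Pf\|}. \tag{3}$$

We compare the data of two media in the same way:

$$d(\rho,\rho')=\sup_{f,f'\ne0}\frac{|\langle f',(P-P')f\rangle|}{(\|f\|+\|Pf\|)(\|f'\|+\|P'f'\|)}\le\|P-P'\|. \tag{4}$$

The deepest screening and the best Lipschitz constant are then

$$\beta_n=\inf_{\rho,\ y:\ \rho_y\ne0}b(y,\rho),\qquad L_n=\sup_{\rho\ne\rho'}\frac{\|\rho-\rho'\|_\infty}{d(\rho,\rho')},$$

where all media are admissible. Throughout, $n$ is large, and $C$ denotes constants that depend only on $\kappa$, $B$ and $\Gamma$. We set

$$a=\frac{4\sqrt\pi}{3},\qquad\text{so that}\qquad \max_{t\ge0}\Big(tr-\frac{t^3}{12\pi}\Big)=ar^{3/2}\quad(r\ge0). \tag{5}$$

The maximum is attained at $t=\sqrt{4\pi r}$.

## 3 Screening with an enclosing array

### 3.1 The three-halves law

The following theorem is the main result.

**Theorem 3.1.** *For the enclosing array, each of the numbers*

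$$\log\frac1{\sigma_n},\qquad\log\frac1{\beta_n},\qquad\frac12\log L_n \tag{6}$$

*equals $\frac{4\sqrt\pi}{3}\,n^{3/2}+O(n)$. This remains true if $\beta_n$ is computed only over strong scatterers in lossless media, and $L_n$ only over pairs of lossless media that differ by the presence of one strong scatterer.*

**Remark 3.2.** For grid spacing $h$ and a window of half-width $R$, the leading term is $a(R/h)^{3/2}$. The wavelength enters only the remainder. The law therefore holds even when neighboring grid points are many wavelengths apart.

**Remark 3.3.** By (4), any two admissible media satisfy

$$\|\rho-\rho'\|_\infty\le\exp\big(2an^{3/2}+Cn\big)\,\|P-P'\|.$$

No sparsity or weak scattering is assumed.

### 3.2 Illumination by evanescent waves

Let $\Sigma=\{\xi\in\mathbb R^2\times\mathbb C:\ \xi\cdot\xi=\kappa^2\}$. The waves $e^{i\xi\cdot x}$ with $\xi\in\Sigma$ either propagate or are evanescent in the direction $x_3$. One half of Theorem 3.1 follows from the fact that every source on the grid couples to one of them.

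**Proposition 3.4.** *For every $c\in\mathbb C^{W_n}$ there is $\xi\in\Sigma$ such that $t=|\operatorname{Im}\xi_3|$ satisfies $t\le\sqrt{4\pi n}+C$ and*

$$|F_c(\xi)|\ge\|c\|\exp\Big(\frac{t^3}{12\pi}-Cn\Big).$$

The value of $a$ has a simple heuristic explanation. A plane layer of the grid acts as a grating, whose $k$-th diffraction order decays at a rate close to $\sqrt{4\pi k}$. Each further pair of layers can cancel one more order, and $\sum_{k\le n}\sqrt{4\pi k}\sim an^{3/2}$.

### 3.3 Trapped waves

The other half of Theorem 3.1 requires one medium that performs these cancellations in all directions at once. For reflectivities on all of $\mathbb Z^3$, we define a *trapped wave* to be a nonzero summable solution of the Foldy–Lax equations without illumination,

$$c_y=\rho_y(Hc)_y,\qquad y\in\mathbb Z^3. \tag{7}$$

Its field is $v(x)=\sum_yc_yG(x-y)$.

**Theorem 3.5.** *For every $\kappa>0$ there is a constant $C$ with the following properties.*

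*(i) Some lossless medium on $\mathbb Z^3$ has a trapped wave with*

$$|c_y|\le Ce^{-a|y|^{3/2}+C|y|},\qquad |v(x)|\le Ce^{-a|x|^{3/2}+C|x|}\quad\text{for }\operatorname{dist}(x,\mathbb Z^3)>\tfrac13 .$$

*(ii) No lossless medium on $\mathbb Z^3$ has a trapped wave with $c_y=O\big(e^{-a|y|^{3/2}-C|y|}\big)$.*

The extremal media of Theorem 3.1 are obtained by restricting the medium in (i) to $W_n$ and changing one reflectivity. The changed site is then dark.

## 4 Screening with a remote array

A remote array can produce an evanescent wave only approximately, by superposing strong plane waves. This costs a logarithm in the exponent.

**Theorem 4.1.** *For every remote array, each of the numbers in (6) lies between*

$$(\sqrt2-o(1))\,n^{3/2}\log n\qquad\text{and}\qquad(18+o(1))\,n^{3/2}\log n .$$

*This remains true under the restrictions to lossless media stated in Theorem 3.1. It also remains true if the terms $\|Pf\|$ and $\|P'f'\|$ are dropped from (3) and (4).*

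**Remark 4.2.** The dark configuration can be placed in an arbitrarily large image window, where it is sparse. Thus at most $M$ lossless scatterers, on a grid of any fixed spacing, can reduce the brightness of a strong scatterer to $M^{-(1/6-o(1))\sqrt M}$. The bound applies to all illuminations, including the singular vectors of $P$.

**Remark 4.3.** The instability can be due to multiple scattering alone. Let $\Gamma=S^2$ and $2\kappa\ge\sqrt3\pi$. In the Born approximation, $P$ has kernel $F_\rho(\kappa(\theta+\theta'))$, and these frequencies cover $[-\pi,\pi]^3$ with a density bounded below. Parseval's identity and $\operatorname{rank}P\le K$ then give $\|\rho\|\le C\sqrt K\,\|P\|$, so the Born problem is polynomially stable.

## 5 Conclusions

We have found the depth of the screening that survives all illuminations, and shown that it determines the stability of imaging with multiple scattering on a grid. For an enclosing array the leading term is exact. For a remote array the order is exact, but the constants $\sqrt2$ and $18$ do not match.

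These are worst-case results, and the extremal reflectivities are individually tuned. The lower bounds on brightness use the grid, and we do not know whether they extend to arbitrary separated positions. For the enclosing array, the upper bound on brightness uses the term $\|Pf\|$ in (3), which accounts for possible near-field resonances.

# Appendix

## A Foldy–Lax identities

Let $S=\operatorname{Im}H+\frac\kappa{4\pi}I$, with the imaginary part taken entrywise. For summable $c$,

$$(Sc)_y=\frac\kappa{16\pi^2}\int_{S^2}e^{-i\kappa\theta\cdot y}F_c(\kappa\theta)\,d\theta,\qquad c^*Sc=\frac\kappa{16\pi^2}\int_{S^2}|F_c(\kappa\theta)|^2d\theta. \tag{8}$$

By Rellich's lemma, finitely many point sources with zero far field must vanish. Hence $S$ is positive definite on $\mathbb C^{W_n}$.

**Lemma A.1.** *(i) If $\rho$ is lossless and $c$ is a summable solution of (7), then $F_c=0$ on $\kappa S^2$. In particular, lossless media on $W_n$ are admissible.*

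*(ii) If $c$ is real and summable and $(Sc)_y=0$, then $c_y=\rho_y(Hc)_y$ for some lossless $\rho_y$.*

**Proof.** (i) By (2) and (7), $\operatorname{Im}(\overline{c_y}(Hc)_y)=-\frac\kappa{4\pi}|c_y|^2$. Since $H$ is symmetric, summing over $y$ gives $c^*Sc=0$, and (8) applies. If $Z\psi=0$ on $W_n$, then $c=\operatorname{diag}(\rho)\psi$ solves (7). So $c=0$ and $\psi=Hc=0$.

(ii) If $c_y=0$, take $\rho_y=0$. Otherwise $\operatorname{Im}(Hc)_y=-\frac\kappa{4\pi}c_y\ne0$, and $\rho_y=c_y/(Hc)_y$ satisfies (2). ∎

**Lemma A.2.** *For either array, $\beta_n\ge\sigma_n/(C\sqrt n)$ and $L_n\le Cn/\sigma_n^2$. If two admissible media differ exactly at $y$, then*

$$\frac{\|\rho-\rho'\|_\infty}{d(\rho,\rho')}=\frac1{b(y,\rho)\,b(y,\rho')}. \tag{9}$$

**Proof.** The operators $P$ and $P'$ are symmetric. Let $\psi$ and $\psi'$ correspond to $(\rho,f)$ and $(\rho',f')$. Then

$$\langle f',Pf\rangle=(Z'\psi')^T\operatorname{diag}(\rho)\psi,\qquad \langle P'f',f\rangle=\psi'^T\operatorname{diag}(\rho')Z\psi.$$

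Subtracting gives the Foldy–Lax form of Alessandrini's identity,

$$\langle f',(P-P')f\rangle=\sum_y(\rho_y-\rho'_y)\psi_y\psi'_y. \tag{10}$$

This proves (9).

For the inequalities we may assume $\sigma_n>0$. Given $y$, there is $f$ with $\mathcal G^Tf=Ze_y$ and $\|f\|\le\|Ze_y\|/\sigma_n$. For this illumination, $\psi=e_y$ and $Pf=\rho_y\mathcal Ge_y$. The decay of $G$ gives $\|Ze_y\|+\|\mathcal Ge_y\|\le C\sqrt n$ and $\sigma_n\le\|\mathcal Ge_0\|\le C$. Hence

$$\|f\|+\|Pf\|\le C\sqrt n/\sigma_n,$$

which bounds $\beta_n$. Choosing $f'$ in the same way for $\rho'$ and using (10) bounds $L_n$. ∎

## B Proof of results in §3

If $\xi=(\xi',\xi_3)\in\Sigma$, then $\xi_3$ is real or purely imaginary. So $|\xi'|$ and $|\xi_3|$ are at most $|\operatorname{Im}\xi_3|+\kappa$. We can also write

$$\xi=\kappa(\sin\vartheta\cos\phi,\ \sin\vartheta\sin\phi,\ \cos\vartheta),\qquad\phi\in\mathbb R,\qquad e^{\pm i\vartheta}=(\xi_3\pm i|\xi'|)/\kappa. \tag{11}$$

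By continuation in $\vartheta$, an entire function that vanishes on $\kappa S^2$ vanishes on $\Sigma$.

**Proof of Proposition 3.4.** Let $\|c\|=1$ and $F=F_c$. By Parseval's identity, $|F|\ge1$ at some point $(p_0,s)\in[-\pi,\pi]^2\times[-\pi,\pi]$. On $\mathbb R^3$ we have $|\nabla F|\le Cn^{5/2}$. Hence $|F(p,s)|\ge\frac12$ for all $p$ in the square $Q$ of side $n^{-3}$ centered at $p_0$.

Let $J$ consist of $n+1$ points of $\mathbb Z^2$ nearest to the origin. It contains every $m$ with $2\pi|m|\le\sqrt{4\pi n}-C$, and its points satisfy $2\pi|m|\le\sqrt{4\pi n}+C$. For $p\in Q$ and $m\in J$, choose $\lambda_m$ with

$$\lambda_m^2=|p+2\pi m|^2-\kappa^2,\qquad g_m:=\operatorname{Re}\lambda_m\ge0.$$

Then $|g_m-2\pi|m||\le C$ and $|\operatorname{Im}\lambda_m|\le\kappa$.

*Choice of $p$.* We claim that for some $p\in Q$ the $2n+2$ numbers $\pm\lambda_m$ are $n^{-14}$-separated modulo $2\pi i\mathbb Z$. Only shifts $2\pi ij$ with $|j|\le\kappa+1$ need to be considered. For $m\ne m'$ or $j\ne0$, the product

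$$\prod_{\pm,\pm}(2\pi ij\pm\lambda_m\pm\lambda_{m'})=(\lambda_m^2-\lambda_{m'}^2)^2+8\pi^2j^2(\lambda_m^2+\lambda_{m'}^2)+16\pi^4j^4$$

is a quadratic polynomial in $p$, with leading part $16\pi^2\big[((m-m')\cdot p)^2+j^2|p|^2\big]$. We add the polynomials $\lambda_m^2$ to this list, to cover the case $m=m'$, $j=0$.

In each of these $O(n^2)$ polynomials, the coefficient of $p_1^2$ or of $p_2^2$ is at least $1$. Each therefore has modulus at most $n^{-12}$ only on a subset of $Q$ of area at most $4n^{-6}\cdot n^{-3}$. These subsets have total area $O(n^{-7})$, so they do not cover $Q$. Every factor in the product is $O(\sqrt n)$, so any uncovered $p$ has the claimed property. We fix such a $p$.

*Interpolation.* Let $w_1,\dots,w_{2n+2}$ be the numbers $e^{\pm\lambda_m}$, and let $t_k=\log|w_k|$. For $l\ne k$, the ratio $|w_k-w_l|/e^{\max(t_k,t_l)}$ is at least $n^{-14}/C$. It is at least $\frac12$ unless $|t_k-t_l|<1$. For fixed $k$, this exception occurs for only $O(\sqrt n)$ indices $l$, because it confines $m$ to an annulus of bounded width and radius $O(\sqrt n)$. Hence

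$$\prod_{l\ne k}|w_k-w_l|\ge\exp\Big(\sum_{l\ne k}\max(t_k,t_l)-Cn\Big).$$

Set $\Phi(w)=\sum_yc_ye^{ip\cdot(y_1,y_2)}w^{y_3}$. Then $w^n\Phi(w)$ is a polynomial of degree at most $2n$. We apply Lagrange's formula with nodes $w_k$ at the point $e^{is}$, and use $|e^{is}-w_l|\le2e^{\max(t_l,0)}$. This gives

$$\tfrac12\le|\Phi(e^{is})|\le\sum_k|\Phi(w_k)|\,e^{M_k+Cn},\qquad M_k=nt_k+\sum_l\big[\max(t_l,0)-\max(t_k,t_l)\big].$$

We have included the term $l=k$ in $M_k$, which is allowed because it is nonnegative.

The two nodes with $t_l=\pm g_m$ together contribute $-t_k-(|t_k|-g_m)_+$ to the sum. Therefore

$$M_k=-t_k-\sum_{m\in J}(|t_k|-g_m)_+ .$$

For $0\le t\le\sqrt{4\pi n}+C$, comparison with an integral gives

$$\sum_{m\in J}(t-g_m)_+\ge\frac1{4\pi^2}\int_{\mathbb R^2}(t-C-|q|)_+\,dq=\frac{(t-C)_+^3}{12\pi}\ge\frac{t^3}{12\pi}-Cn.$$

Thus $|\Phi(w_k)|\ge\exp(|t_k|^3/12\pi-Cn)$ for some $k$. Finally, $\Phi(e^{\pm\lambda_m})=F(p+2\pi m,\mp i\lambda_m)$, and this point lies on $\Sigma$. ∎

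The trapped wave will be the sequence of Fourier coefficients of the function in the next lemma. Let $q(\xi)=\xi\cdot\xi-\kappa^2$.

**Lemma B.1.** *There is an entire function $D\not\equiv0$ on $\mathbb C^3$ that is even, $2\pi\mathbb Z^3$-periodic and real on $\mathbb R^3$, such that $D/q$ is entire and*

$$\log|D(\eta+i\zeta)|\le\frac{|\zeta|^3}{12\pi}+C(1+|\zeta|^2),\qquad\eta,\zeta\in\mathbb R^3. \tag{12}$$

**Proof.** *Construction.* For $\operatorname{Re}z>0$ let $E(z)=\exp\big(-\int_1^\infty e^{-rz}\,dr/r\big)$. Then $E'/E=e^{-z}/z$. So $E$ extends to an entire function whose only zero is a simple one at $0$, and

$$E(z)=E(sz)\exp\int_s^1e^{-rz}\,\frac{dr}r,\qquad 0<s\le1.$$

Since $|\log E(z)|\le e^{-\operatorname{Re}z}$ for $\operatorname{Re}z\ge1$, the product

$$D_s(\xi)=\prod_{m\in\mathbb Z^3}E\big(s\,q(\xi+2\pi m)\big)$$

converges locally uniformly. Poisson's formula reads

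$$\sum_me^{-rq(\xi+2\pi m)}=\frac{e^{r\kappa^2}}{(4\pi r)^{3/2}}\sum_{y\in\mathbb Z^3}e^{-|y|^2/4r+i\xi\cdot y}.$$

Define the entire functions

$$U_s(\xi)=\int_0^s\frac{e^{r\kappa^2}}{(4\pi r)^{3/2}}\sum_{y\ne0}e^{-|y|^2/4r+i\xi\cdot y}\,\frac{dr}r,\qquad D=D_1e^{-U_1}.$$

Then $D$ has all the stated properties except possibly (12). The identities above show that

$$D=k_sD_se^{-U_s}\qquad(0<s\le1), \tag{13}$$

where $k_s>0$ does not depend on $\xi$.

*The mean of $\log|D|$.* Let $N(\zeta)$ be the mean of $\log|D(\eta+i\zeta)|$ over a period cell in $\eta$. Since $U_1$ has mean zero,

$$N(\zeta)=(2\pi)^{-3}\int_{\mathbb R^3}\log|E(q(\eta+i\zeta))|\,d\eta.$$

This expression is invariant under rotations of $\zeta$, so we may take $\zeta=(0,0,\tau)$ with $\tau\ge0$.

For $p\in\mathbb R^2$, the even function $E_p(w)=E(w^2+|p|^2-\kappa^2)$ has two zeros, counted with multiplicity. Their imaginary parts are $\pm g(p)$, where $g(p)=\sqrt{(|p|^2-\kappa^2)_+}$. The integral $I_p(\tau)=\int_{\mathbb R}\log|E_p(x+i\tau)|\,dx$ is continuous in $\tau$. For $0<\tau\ne g(p)$, the residue theorem and the oddness of $E_p'/E_p$ give

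$$I_p'(\tau)=\operatorname{Re}\Big(i\int_{\mathbb R+i\tau}\frac{E_p'}{E_p}\,dw\Big)=\pi\cdot\#\{\text{zeros with }|\operatorname{Im}w|<\tau\}.$$

So $I_p(\tau)-I_p(0)=2\pi(\tau-g(p))_+$. For $r>0$ the set $\{g<r\}$ has area $\pi(\kappa^2+r^2)$. Integrating over $p$, we obtain

$$N(\zeta)=N(0)+\frac{\tau^3}{12\pi}+\frac{\kappa^2\tau}{4\pi},\qquad\tau=|\zeta|. \tag{14}$$

*The excess over the mean.* It remains to prove $\log|D(\eta+i\zeta)|\le N(\zeta)+C\tau^2$ for large $\tau=|\zeta|$, with $\zeta$ in any direction. Take $s=\tau^{-2}$ in (13). For $r\le s$ and $y\ne0$ we have $\tau|y|\le|y|^2/8r$, so $|U_s(\eta+i\zeta)|\le C$. It therefore suffices to bound the excess of $\log|D_s|$ over its own mean.

We have $\log|D_s(\eta+i\zeta)|=\sum_m\Psi(x_m)$, where $x_m=(\eta+2\pi m)/\tau$ and

$$\Psi(x)=\log|E(z(x))|,\qquad z(x)=|x|^2-1-\kappa^2/\tau^2+2i\,x\cdot\zeta/\tau.$$

The points $x_m$ are the centers of cubes $Q_m$ of side $\delta=2\pi/\tau$ that tile $\mathbb R^3$. The mean of $\log|D_s|$ is $\delta^{-3}\int\Psi$. So the excess is

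$$\sum_m\Big(\Psi(x_m)-\delta^{-3}\int_{Q_m}\Psi\Big). \tag{15}$$

The zeros of $z$ form a circle of radius between $1$ and $2$. Let $\varrho(x)$ be the distance to this circle. Then $|z(x)|\ge\varrho(x)/2$, and $E'/E=e^{-z}/z$ gives

$$|\nabla\Psi(x)|\le Ce^{-|x|^2/2}/\varrho(x).$$

The cubes with $\varrho(x_m)\ge2\delta$ therefore contribute to (15) at most

$$C\delta^{-2}\int_{\mathbb R^3}e^{-|x|^2/4}\varrho(x)^{-1}dx\le C\tau^2.$$

There are $O(\tau)$ other cubes. On these, $\log\varrho-C\le\Psi\le C$, so each contributes at most $C\log\tau$. Together with (14), this proves (12). ∎

**Proof of Theorem 3.5.** (i) Write $D=F_c$. The coefficients $c_y$ are real, since $D$ is real and even. In the integral for $c_y$, shift the contour to $\operatorname{Im}\xi=-\sqrt{4\pi|y|}\;y/|y|$. Then (12) and (5) give the bound on $c_y$. Since $D=0$ on $\kappa S^2$, (8) gives $Sc=0$. By Lemma A.1(ii), $c$ is a trapped wave of a lossless medium.

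To bound the field, choose a smooth radial function $\varphi$, supported in $|x|<\frac13$, whose Fourier transform equals $1$ on $\kappa S^2$. Define

$$V(x)=(2\pi)^{-3}\int_{\mathbb R^3}\hat\varphi(\xi)\,\frac{D(\xi)}{q(\xi)}\,e^{-i\xi\cdot x}\,d\xi.$$

The polynomial $q$ is monic in $\xi_1$, so $\log|q|$ has nonnegative mean over every circle of radius $1$ in that variable. By subharmonicity, $D/q$ also satisfies (12), with a larger $C$. Moreover, $|\hat\varphi(\eta+i\zeta)|\le C_je^{|\zeta|}(1+|\eta|)^{-j}$ for every $j$. The same contour shift now gives

$$|V(x)|\le C\exp(-a|x|^{3/2}+C|x|).$$

The function $V$ is in the Schwartz class, and $-(\Delta+\kappa^2)V=\sum_yc_y\varphi(\cdot-y)$. Hence $V=\sum_yc_y(G*\varphi)(\cdot-y)$. The mean value property for the Helmholtz equation gives $G*\varphi=G$ for $|x|>\frac13$. So $v=V$ wherever $\operatorname{dist}(x,\mathbb Z^3)>\frac13$.

(ii) Suppose that $c$ is a trapped wave of a lossless medium with $c_y=O(e^{-a|y|^{3/2}-C_1|y|})$. Then $F_c$ is entire, and by Lemma A.1(i) it vanishes on $\Sigma$. Apply Proposition 3.4 to the restriction $c^{(n)}$ of $c$ to $W_n$. Using (5), we get

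$$\|c^{(n)}\|e^{-Cn}\le e^{-t^3/12\pi}\sum_{y\notin W_n}|c_y|e^{t|y|}\le\sum_{|y|>n}|c_y|e^{a|y|^{3/2}}=O(n^2e^{-C_1n}).$$

If $C_1>C$, letting $n\to\infty$ gives $c=0$, a contradiction. ∎

**Proof of Theorem 3.1.** Let $\chi$ be a smooth cutoff that equals $1$ near $\{|x|_\infty\le n+\frac13\}$ and is supported in $\{|x|_\infty<n+\frac23\}$, with derivatives bounded uniformly in $n$. Suppose $u$ solves the Helmholtz equation in $\{|x|_\infty<n+1\}$. Then $f_u=-(\Delta+\kappa^2)(\chi u)$ is supported in $A_n$, and $G*f_u=\chi u$. Hence, for all $\gamma\in\mathbb C^{W_n}$,

$$\Big|\sum_y\gamma_yu(y)\Big|=|\langle f_u,\mathcal G\gamma\rangle|\le Cn\,\|\mathcal G\gamma\|\,\sup_{A_n}\big(|u|+|\nabla u|\big). \tag{16}$$

*No scatterer is darker.* Let $\|\gamma\|=1$, and apply (16) to $u=e^{i\xi\cdot x}$ with $\xi$ from Proposition 3.4. This gives

$$\exp(t^3/12\pi-Cn)\le Cn^{3/2}e^{t(n+1)}\|\mathcal G\gamma\|.$$

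By (5), $\sigma_n\ge\exp(-an^{3/2}-Cn)$. By Lemma A.2, all three numbers in (6) are at most $an^{3/2}+Cn$.

*Some scatterer is this dark.* Let $\rho^\infty$, $c$ and $v$ be the medium, the trapped wave and the field of Theorem 3.5(i). After a fixed translation of the grid, $c_0\ne0$, and hence $\rho_0^\infty\ne0$. With $\varepsilon_n=\exp(-an^{3/2}+Cn)$ we have

$$\sum_{y\notin W_n}|c_y|\le\varepsilon_n,\qquad\|v\|_{L^2(A_n)}\le\varepsilon_n.$$

It follows that $\|\mathcal Gc^{(n)}\|\le Cn\varepsilon_n$. Since $\|c^{(n)}\|\ge|c_0|$, also $\sigma_n\le Cn\varepsilon_n$.

Let $\alpha\ne\rho_0^\infty$ be lossless. Define $\rho^\alpha$ on $W_n$ to be $\alpha$ at the origin and $\rho^\infty$ elsewhere. Given an illumination $f$, let $\psi$ solve (1) and put $\gamma=\operatorname{diag}(\rho^\alpha)\psi$. Extend $\psi$ to $\mathbb Z^3$ by

$$\psi_y=(G*f)(y)+\sum_{z\in W_n}H_{yz}\gamma_z. \tag{17}$$

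For $y\notin W_n$, apply (16) with $u=G(y-\cdot)$. Since $\mathcal G\gamma=Pf$, this gives

$$|\psi_y|\le Cn\big(\|f\|+\|Pf\|\big),\qquad y\notin W_n.$$

Multiplying (17) by $c_y$ and summing over $\mathbb Z^3$ gives

$$\sum_{y\in\mathbb Z^3}c_y\psi_y=\langle f,v\rangle+\sum_{z\in W_n}\psi_z\,\rho^\alpha_z\,(Hc)_z.$$

By (7), the terms indexed by $W_n\setminus\{0\}$ cancel. What remains is

$$\Big(1-\frac{\alpha}{\rho_0^\infty}\Big)c_0\psi_0=\langle f,v\rangle-\sum_{y\notin W_n}c_y\psi_y .$$

Therefore $b(0,\rho^\alpha)\le Cn\varepsilon_n$, both for $\alpha=0$ and for a fixed strong lossless $\alpha\ne\rho_0^\infty$. The second choice bounds $\beta_n$ from above. The two choices together bound $L_n$ from below, by (9). These media satisfy the restrictions in the theorem. ∎

## C Proof of results in §4

We use two classical inequalities for a trigonometric polynomial $T$ of degree less than $k$:

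$$|T(\vartheta)|\le e^{k|\operatorname{Im}\vartheta|}\sup_{\mathbb R}|T|,\qquad\sup_{\mathbb R}|T|\le C_I^k\|T\|_{L^2(I)}. \tag{18}$$

The first is the maximum principle. The second, in which $I$ is any fixed interval, is the Remez–Turán inequality (see [16]).

**Proof of Theorem 4.1.** For $\|c\|=1$, write $F=F_c$, and let $F^{[k]}$ be the sum of its Taylor terms of degree less than $k$. For $0\le x\le k$ we have $\sum_{j\ge k}x^j/j!\le(ex/k)^k$. Therefore

$$|F(\xi)-F^{[k]}(\xi)|\le\sqrt K\Big(\frac{\sqrt3\,e\,n|\xi|}{k}\Big)^k\qquad\text{if }\sqrt3\,n|\xi|\le k. \tag{19}$$

*No scatterer is darker.* Suppose that $\|\mathcal Gc\|\le n^{-18n^{3/2}}$, and let $k=\lceil34n^{3/2}\rceil$. On $\kappa S^2$, the function $F^{[2k]}$ is a trigonometric polynomial of degree less than $2k$ in each spherical angle. By (19), it differs there from $F$ by at most $C^kn^{-k}$. The set $\Gamma$ contains a coordinate rectangle away from the poles. Applying the second inequality of (18) in each angle, we get

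$$\sup_{\kappa S^2}|F|\le C^kn^{-18n^{3/2}}.$$

Take $\xi$ from Proposition 3.4, and put $X=2\sqrt{4\pi n}+C$. Then $|\xi|\le X$, and $e^{|\operatorname{Im}\vartheta|}\le X/\kappa$ in (11). Apply the first inequality of (18) to $F^{[k]}$, and use (19) both on $\kappa S^2$ and at $\xi$. The result is

$$|F(\xi)|\le(CX)^kn^{-18n^{3/2}}+2\sqrt K\Big(\frac{\sqrt3\,e\,nX}{k}\Big)^k.$$

The first term is at most $C^kn^{-n^{3/2}}$. In the second term, the base tends to $2e\sqrt{12\pi}/34<0.99$. So $|F(\xi)|\le\exp(-n^{3/2}/C)$, whereas Proposition 3.4 gives $|F(\xi)|\ge e^{-Cn}$. This is a contradiction for large $n$.

Hence $\sigma_n\ge n^{-18n^{3/2}}$, and Lemma A.2 bounds $\beta_n$ from below and $L_n$ from above. Dropping $\|Pf\|$ and $\|P'f'\|$ only increases $b$ and $d$, so these bounds persist.

*Some scatterer is this dark.* Now let $k$ be the largest integer with $k^2<K$, so that $k=2\sqrt2\,n^{3/2}+O(\sqrt n)$. Polynomials of degree less than $k$, restricted to a sphere, form a space of dimension $k^2$. So some unit vector $c$ has $F^{[k]}=0$ on $\kappa S^2$. Let $\bar\sigma_n$ be the value of $\sigma_n$ for $\Gamma=S^2$. By (19),

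$$\sigma_n\le\bar\sigma_n\le\exp\big(-\sqrt2\,n^{3/2}\log n+Cn^{3/2}\big).$$

Regard $S$ as a matrix on $W_n$, and choose $y$ that maximizes $(S^{-1})_{yy}$. Put $c=S^{-1}e_y/(S^{-1})_{yy}$. This vector is real, $c_y=1$, and $(Sc)_z=0$ for $z\in W_n\setminus\{y\}$. Also

$$c^TSc=1/(S^{-1})_{yy}\le K\lambda_{\min}(S),$$

so (8) gives $\|\mathcal Gc\|\le\sqrt K\,\bar\sigma_n$.

Define lossless reflectivities at the points $z\ne y$ by Lemma A.1(ii), and put a lossless $\alpha$ at $y$. Then $Z^Tc=(1-\alpha(Hc)_y)e_y$. By (1),

$$\big(1-\alpha(Hc)_y\big)\psi_y=\langle f,\mathcal Gc\rangle.$$

We use two values of $\alpha$. The first is $\alpha=0$. The second is the strong lossless value with $1/\alpha=\frac\kappa{4\pi}(\pm1-i)$, where the sign is opposite to that of $\operatorname{Re}(Hc)_y$, and is arbitrary if this number is zero. In both cases $|1-\alpha(Hc)_y|\ge1/\sqrt2$. Hence

$$|\psi_y|\le\sqrt{2K}\,\bar\sigma_n\|f\|$$

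for every illumination. By (10), the two media satisfy $\|P-P'\|\le CK\bar\sigma_n^2$. These two estimates bound $\beta_n$ from above and $L_n$ from below, with either normalization. ∎
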